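# The optimum of a typical trace polynomial

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, the minimum over contractions in II₁ factors of a pure trace polynomial with Gaussian coefficients, for every degree and every pattern of traces. In $n$ variables and degree $p$ it has order $-n^{p/2+\max(p_1,2)/4}$, where $p_1$ is the length of the longest trace. For a single trace, a fixed level of the tracial semidefinite hierarchy finds the minimum within a polylogarithmic factor. Its certificates also fill the set of valid trace inequalities up to a polylogarithmic factor in volume radius. Both statements are false for commutative polynomials. The main step solves a random tracial moment problem by a sum over reduced planar diagrams, which we show to be positive in all degrees at once.

## 1. Introduction

This article concerns the size of the optimum in a typical trace polynomial optimization problem. A pure trace polynomial is a polynomial in the normalized traces of words in noncommuting self-adjoint variables. Klep, Magron and Volčič [KMV22] proved that its minimum over a bounded tracial semialgebraic set is the limit of a hierarchy of semidefinite programs, provided that the variables range over II₁ factors.

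Their toy example minimizes $\operatorname{tr}(x_1x_2x_3)+\operatorname{tr}(x_1x_2)\operatorname{tr}(x_3)$ over projections. There, noncommuting operators do strictly better than commuting ones, and a low level of the hierarchy finds the optimum. We ask whether this is representative. How much does noncommutativity gain on a typical objective, which terms produce the gain, and how accurate is a low level?

For commuting variables the picture is well known. A Gaussian form of degree $p$ has minimum of order $-n^{(p+1)/2}$ on the ball of radius $\sqrt n$. Low-degree sums of squares certify a bound of about $-n^{3p/4}$ [HSS15, BGL17], and essentially no better [HKP+17, PR20]. Similarly, Blekherman [Ble06] showed that the volume radii of nonnegative forms and of sums of squares differ by a factor of order $n^{(p-2)/4}$. At the other extreme, eigenvalue optimization over the noncommutative ball or cube is a single semidefinite program [CKP12]. Trace optimization [BCKP13] is harder than this. After the refutation of Connes' embedding conjecture [JNV+20], its matricial and II₁ optima need not even agree.

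To show that an optimum is large in absolute value, one must construct a trace. Sums over all planar maps give traces when the potential is small [GMS06], but our coefficients lie far outside that range. The deformed Gaussians of Bożejko and Speicher [BS94] are built from four-index tensors satisfying the braid relation. Gromov's density model [Gro93, Oll04] allows one to impose random relations until their number reaches the square root of the number of words. Making about $n^{p/2}$ moments equal to $\pm1$ in this way adds only about $n^{p/2}$ to a Gaussian objective, which is less than scalars achieve. Finally, the pseudo-expectations of [BHK+19, PR20] are positive only up to a bounded degree, so they define no operators.

### Contributions

Fix integers $p_1\ge\dots\ge p_h\ge1$ with sum $p$, and let
$$
a=\sum_{|w_1|=p_1,\dots,|w_h|=p_h} g_{w_1,\dots,w_h}\operatorname{tr}(w_1)\cdots\operatorname{tr}(w_h),\tag{1.1}
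$$
where the $w_j$ are words in $x_1,\dots,x_n$ and the coefficients are independent standard Gaussians. The constraint is either the cube, $x_j^2\preceq1$ for all $j$, or the ball, $\sum_jx_j^2\preceq n$. Constants $c,C>0$ depend only on $p$, and $n$ is large.

**Theorem A** (Theorem 5.2). *Let $e=\frac p2+\frac14\max(p_1,2)$. With probability tending to $1$,*
$$
c\,n^{e}\log^{-5/2}n\ \le\ -a_{\min}^{\mathrm{II}_1}\ \le\ C\,n^{e}\log^{1/4}n .
$$

Thus operators beat scalars by a power of $n$ exactly when some trace has length at least three, and the power depends only on the longest trace. For a single trace the exponent is $3p/4$. The commutative sum-of-squares bound, which scalars miss by a power of $n$, is then nearly attained by operators.

**Theorem B** (Theorem 5.4). *Let $h=1$ and $p\ge3$. With probability tending to $1$, level $p-1$ of the hierarchy approximates $a_{\min}^{\mathrm{II}_1}$ within a factor $C\log^3n$. Moreover, among all single-trace forms $f$ of degree $p$, those with $|f|\le1$ on the feasible set and those for which level $p-1$ certifies this have volume radii within a factor $C\log^4n$ of each other.*

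Both theorems rest on a threshold for a random moment problem, with $n^p$ equations in $pn$ unknown operators.

**Theorem C** (Corollaries 4.8 and 5.3). *Let $p\ge3$. For all but a vanishing fraction of the sign tensors $\sigma:[n]^p\to\{\pm1\}$, the system*
$$
\tau(X_{1,r_1}X_{2,r_2}\cdots X_{p,r_p})=\beta\,\sigma(r)\qquad(r\in[n]^p)
$$
*has a solution in self-adjoint contractions of a II₁ factor when $0\le\beta\le c\,n^{-p/4}\log^{-5/2}n$. It has none when $\beta\ge n^{-p/4}\log n$.*

The trace is a sum over planar diagrams in which adjacent faces must carry different labels, as in a reduced van Kampen diagram. In Section 3 we bound the associated tensor networks. The estimate for small networks is a variant of the graph matrix bounds of [AMP16], and a planar separator theorem extends it to networks of every size. In Section 4 we factor the Hankel matrix along extreme geodesics. Factoring along extreme minimum cuts, and correcting recursively for coincidences across a cut, are ideas of [BHK+19]. Here we use an exact planar form of that recursion, together with estimates that are uniform in the length of the words. Section 5 applies the construction to optimization.

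## 2. Notation and basic definitions

### 2.1. Trace polynomials and the hierarchy

We follow [KMV22]. The involution $\star$ reverses words, and $\operatorname{tr}(w)$ is invariant under rotation and reversal of $w$. A *tracial pair* is a real finite von Neumann algebra with a faithful normal tracial state $\tau$. Every tracial pair embeds into a II₁ factor [KMV22, Proposition 2.2], so we may use arbitrary tracial pairs.

Let $S$ be $\{1-x_j^2:j\in[n]\}$ or $\{n-\sum_jx_j^2\}$. Write $a^{\mathrm{II}_1}_{\min}$ for the infimum of $a$ over self-adjoint tuples in II₁ factors on which all $s\in S$ are positive semidefinite. Let $\mathcal M_d$ be the cone of sums of terms $\operatorname{tr}(ff^\star)$ and $\operatorname{tr}(fsf^\star)$ of degree at most $2d$, where $f$ is a trace polynomial and $s\in S$. The bounds
$$a_{\min,d}=\sup\{\mu: a-\mu\in\mathcal M_d\}$$
increase to $a^{\mathrm{II}_1}_{\min}$. This is the hierarchy of [KMV22, Section 5.3], whose additional norm constraints are redundant for these $S$.

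We use the following solution of the tracial moment problem; see [Had01] and [KMV22, Proposition 3.2 and its proof].

**Proposition 2.1.** *Let $\phi$ be a unital linear functional on noncommutative polynomials, invariant under rotation and reversal of words. Suppose that $\phi(ff^\star)\ge0$ for all $f$, and that $|\phi(w)|\le2\rho^{|w|}$ for all words $w$, where $\rho\ge1$. Then $\phi(f)=\tau(f(\underline X))$ for a tuple of self-adjoint elements of norm at most $\rho$ in a tracial pair.*

### 2.2. Gaussian estimates

For a bounded set $Y$ in a Euclidean space, put $\omega(Y)=\mathbb E\sup_{y\in Y}\langle g,y\rangle$, where $g$ is a standard Gaussian vector. Orthogonal projections do not increase $\omega$, by Jensen's inequality. We use the Sudakov–Fernique inequality, Gaussian concentration, and the comparison
$$
\sqrt{2/\pi}\;\mathbb E\|\sigma\|\le\mathbb E\|g\|\le\mathbb E\max_i|g_i|\cdot\mathbb E\|\sigma\|,\tag{2.1}
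$$
valid for any norm and a uniform sign vector $\sigma$; see [LT91].

A standard Gaussian $k\times l$ matrix has expected norm at most $\sqrt k+\sqrt l$. For fixed $k\times k$ matrices $G_i$ we have, by [Tro15, Theorem 4.1.1],
$$
\mathbb E\Big\|\sum g_iG_i\Big\|\le\sqrt{2v\log 2k},\qquad v=\max\Big\{\Big\|\sum G_iG_i^{\top}\Big\|,\Big\|\sum G_i^{\top}G_i\Big\|\Big\}.\tag{2.2}
$$

## 3. Norms of planar networks

In Sections 3 and 4, $p\ge3$ and $\sigma:[n]^p\to\{\pm1\}$ is a sign tensor.

A *network* consists of $F\ge1$ faces and a set $E$ of edges coloured by $[p]$. Each face has exactly one edge of each colour, and each edge lies on one or two faces. Two faces are *adjacent* if they share an edge, and the network is *planar* if its adjacency graph is planar.

A *labelling* $\ell:E\to[n]$ gives each face $f$ a label $\ell(f)\in[n]^p$, read off by colour. It is *reduced* if adjacent faces have different labels. Put $\sigma(\ell)=\prod_f\sigma(\ell(f))$. For $U,V\subseteq E$, not necessarily disjoint, define a matrix with rows $[n]^U$ and columns $[n]^V$ by
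$$
M^{U,V}(\alpha,\alpha')=\sum_{\ell\text{ reduced},\ \ell|_U=\alpha,\ \ell|_V=\alpha'}\sigma(\ell).
$$
A *chain* is a sequence of edges from $U$ to $V$ in which consecutive edges lie on a common face. A single edge of $U\cap V$ is a chain. Let $\nu=\nu(U,V)$ be the largest number of pairwise disjoint chains.

**Definition 3.1.** The tensor $\sigma$ is *$\Lambda$-regular* if
$$\|M^{U,V}\|\le\Lambda^Fn^{(|E|-\nu)/2}\tag{3.1}$$
for every planar network and all $U,V$.

**Lemma 3.2.** *For uniformly random $\sigma$, any network, any $M=M^{U,V}$ and any $m\ge1$,*
$$\mathbb E\operatorname{Tr}(MM^\top)^m\le(2mF)^{mF}\,n^{m(|E|-\nu)+2|E|}.$$

*Proof.* The trace is a sum over reduced labellings of $2m$ copies of the network, in which consecutive copies agree alternately on $V$ and on $U$. A term has expectation $1$ if every face label occurs an even number of times, and $0$ otherwise. In the first case there is a perfect matching of the $2mF$ faces that pairs equal labels. It never pairs adjacent faces of one copy.

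There are at most $(2mF)^{mF}$ such matchings. Fix one. Identify the edges of equal colour on matched faces, and the edges on which copies $i$ and $i+1$ must agree, for $1\le i<2m$. If this leaves $\kappa$ classes of edges, then the matching accounts for at most $n^\kappa$ labellings.

Let $k_i$ be the number of classes first met in copy $i$, plus the number last met there. Then $2\kappa=\sum_i k_i$ and $k_i\le2|E|$. It therefore suffices to prove
$$k_i\le|E|-\nu\qquad(1<i<2m).$$

Fix such a copy. Reversing chains if necessary, assume that it shares $U$ with the previous copy and $V$ with the next. The classes divide its edges into *parts*. Call a part, and each of its edges, *old* if its class meets an earlier copy, and *live* if its class meets a later copy. A part contributes $2-1_{\rm old}-1_{\rm live}$ to $k_i$. If a face is matched within the copy, its partner is not adjacent to it, so each of its edges lies in a part of size at least $2$.

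Take $\nu$ disjoint chains. On each, let $e'$ be the first live edge, and let $e$ be the last old edge up to and including $e'$. If $e=e'$, put charge $1$ on this edge. Otherwise put charge $\frac12$ on each of $e$ and $e'$. In the second case, every face that the chain crosses between $e$ and $e'$ has an edge that is not old and an edge that is not live. Such a face is matched within the copy, so $e$ and $e'$ lie in parts of size at least $2$.

For each part $\pi$, contribution plus charge is at most $|\pi|$:

- If $\pi$ is old and live, it contributes $0$, and its charge is at most $|\pi|$.
- If $\pi$ is exactly one of the two, it contributes $1$. Its charge is $0$ when $|\pi|=1$, and at most $|\pi|/2\le|\pi|-1$ otherwise.
- If $\pi$ is neither, it has no charge and contributes $2$. The faces containing its edges are matched within the copy, so $|\pi|\ge2$.

Summing over the parts gives $k_i+\nu\le|E|$. ∎

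**Proposition 3.3.** *A uniformly random $\sigma$ is $(C\log^{3/2}n)$-regular with probability $1-o(n^{-p})$.*

*Proof.* Let $m=\lceil\log n\rceil$ and $\Lambda_0=e^{2p}\sqrt{2m^3}$. Consider first a network with $F\le m^2$. Since $|E|\le pF$, Lemma 3.2 and Markov's inequality show that (3.1) fails for $\Lambda_0$ with probability at most $n^{-2pF}$. Each colour defines an involution of the faces, so there are at most $(4F)^{pF}$ choices of the network and of $U,V$. Hence, with probability $1-o(n^{-p})$, (3.1) holds with $\Lambda_0$ for all networks with at most $m^2$ faces. Assume that it does.

Now take a planar network with $F>m^2$. By Lipton and Tarjan [LT80, Theorem 2], deleting $O(F/m)$ vertices from a planar graph with $F$ vertices leaves components of size at most $m^2$. Apply this to the adjacency graph. The components are networks with disjoint edge sets $E_j$. Let $E_0$ consist of all edges of the deleted faces and of their neighbours, so that $|E_0|\le CF/m$.

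Split $M^{U,V}$ into $n^{|E_0|}$ summands according to the labels on $E_0$. These labels determine the signs of the deleted faces and decide every reducedness condition involving them. Apart from zero rows and columns, each nonzero summand is therefore, up to sign, a tensor product of submatrices of the matrices $M^{(U\cup E_0)\cap E_j,\,V\cap E_j}$ of the components.

A chain that avoids $E_0$ stays in one component. So the numbers of disjoint chains in the components sum to at least $\nu-|E_0|$, and
$$\|M^{U,V}\|\le n^{|E_0|}\,\Lambda_0^F\,n^{(|E|-\nu+|E_0|)/2}.$$
Finally, $n^{3|E_0|/2}\le C^F$ because $n^{1/m}\le e$. ∎

## 4. Traces from planar diagrams

Fix a $\Lambda$-regular $\sigma$. The letters are now $x_{t,i}$, with colour $t\in[p]$ and label $i\in[n]$. Put
$$\rho=\sqrt{12p},\qquad \beta=\theta\Lambda^{-1}n^{-p/4},$$
where $\theta$ is a real parameter.

### 4.1. The functional

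A *diagram* is a finite connected plane graph, possibly with multiple edges, whose edges are coloured by $[p]$. Each bounded face must be bounded by a simple $p$-cycle reading $1,\dots,p$ in one of the two directions. From now on "face" means bounded face. Diagrams are taken up to orientation-preserving homeomorphism, and a *root* is a corner of the unbounded region.

The faces and their edges, if there are any, form a planar network. Labellings of all the edges, reducedness and $\sigma(\ell)$ are defined as in Section 3. Reading a labelled rooted diagram clockwise from its root gives its boundary word. Define
$$
\phi_\theta(w)=\sum_{D\text{ rooted}}\ \beta^{F(D)}\sum_{\substack{\ell\text{ reduced}\\ \text{boundary word }w}}\sigma(\ell).\tag{4.1}
$$

There are at most $12^k$ rooted planar maps with $k$ edges [Tut63]. A diagram with $F$ faces and boundary length $l$ has $(l+pF)/2$ edges, so there are at most $\rho^{l+pF}$ such rooted diagrams.

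Suppose that labels are prescribed on a set of edges containing the boundary. At most $pF/2$ edges remain free. Applying (3.1), with $U=V$ the prescribed edges of the network, gives
$$\Big|\beta^F\sum_\ell\sigma(\ell)\Big|\le|\theta|^F.\tag{4.2}$$

We always assume $|\theta|\le\frac12\rho^{-p}$. Then (4.1) converges absolutely and $|\phi_\theta(w)|\le2\rho^{|w|}$. The same bound justifies all rearrangements of series below. Clearly $\phi_\theta(1)=1$. Moving the root and reflecting show that $\phi_\theta$ is invariant under rotation and reversal.

**Theorem 4.1.** *There is $\theta_0>0$, depending only on $p$, with the following property. For $|\theta|\le\theta_0$, the functional $\phi_\theta$ is the joint distribution of self-adjoint elements of norm at most $\rho$ in a tracial pair.*

By Proposition 2.1, we only have to show that the Hankel matrix $\Phi(u,v)=\phi_\theta(uv^\star)$ is positive semidefinite. This occupies Sections 4.2–4.4.

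### 4.2. Cutting along geodesics

A *strip* is a diagram with two distinguished boundary vertices, possibly equal. We draw a ray from the first to the left and a ray from the second to the right, through the unbounded region. The rays divide the boundary into a *top* walk and a *bottom* walk, both read from left to right. Thus $\Phi(u,v)$ is the sum (4.1) taken over strips with top word $u$ and bottom word $v$.

A *geodesic* is a shortest path between the distinguished vertices. Any simple path between them, extended by the rays, cuts a strip into an upper and a lower strip. We then write $D=D_1\circ D_2$. Conversely, strips can be glued along simple boundary paths with the same colours. A bar denotes reflection in a horizontal line.

Two geodesics visit their common vertices in the same order, so their upper envelope is again a geodesic. Hence there are a topmost and a bottommost geodesic. The same is true after deleting edges, as long as the distinguished vertices remain connected.

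We need three kinds of strips.

- A *cap* is a strip whose bottom is its only geodesic.
- A *lens* is a strip whose top and bottom are both geodesics.
- A *step* is a pair $(K,A)$, where $K$ is a cap, $A$ is a set of bottom edges each lying on a face, and the top of $K$ is a geodesic of $K\setminus A$.

If $A=\emptyset$, a step is just a path. If $A\ne\emptyset$, its top is strictly longer than its bottom.

**Lemma 4.2.**

1. *Gluing is a bijection from triples $(T,H,T')$ with matching colours, where $T,T'$ are caps and $H$ is a lens, onto all strips $T\circ H\circ\overline{T'}$.*
2. *Gluing is a bijection from pairs with matching colours, consisting of a cap $T'$ and a step $(K,A)$, onto all pairs $(T,A)$, where $T=T'\circ K$ is a cap and $A$ is a set of its bottom edges lying on faces.*

*Proof.* For (1), cut along the topmost and the bottommost geodesic. For (2), the top of $T$ avoids $A$, so we can cut along the topmost geodesic of $T\setminus A$. The edges of $A$ and their faces lie below this cut. In both cases the pieces are of the stated kinds.

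Conversely, consider a path in a cap with both ends on the bottom. Unless it is a segment of the bottom, it is strictly longer than the segment with the same ends. After gluing, the geodesics in (1) therefore lie in $H$. In (2), the geodesics of $T$ lie in $K$, and those of $T\setminus A$ lie in $K\setminus A$. So $T$ is a cap, and in both cases the cuts above recover the pieces. ∎

Suppose that the top and bottom of a strip are simple paths. Their common vertices cut it into *blocks*, each of which is a single edge or a *disc* bounded by a simple cycle. Every path between the distinguished vertices passes through these common vertices. Hence a strip is a lens, or a step, exactly when all its blocks are.

### 4.3. Marked words

Reducedness couples the faces on the two sides of a cut. We record this coupling by enlarging the alphabet. A *marked letter* is a pair $(t,r)\in[p]\times[n]^p$. In a labelled strip, a boundary edge *shows* $x_{t,i}$ if it has colour $t$ and label $i$. It also shows $(t,r)$ if it has colour $t$ and lies on a face labelled $r$.

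Matrices are now indexed by words in ordinary and marked letters. A word is *marked* if it contains a marked letter. Let $\Pi$ be the projection onto unmarked words, and let $J$ be the diagonal matrix with entries $(-1)^{\text{number of marks}}$. Tensor products are formed by concatenation:
$$(G\otimes G')(w,w')=\sum_{w=uv,\ w'=u'v'}G(u,u')\,G'(v,v').$$

For a strip $D$, let $[D](u,v)=\beta^{F(D)}\sum\sigma(\ell)$, summed over the reduced labellings that show $u$ on top and $v$ on the bottom. Then
$$\Pi[D_1\circ D_2]\Pi=\Pi[D_1]\,J\,[D_2]\Pi.\tag{4.3}$$
Indeed, at each edge of the cut, the ordinary letters force its two labels to agree. The marked letters subtract the cases in which the edge separates two faces with equal labels.

If $D$ has simple top and bottom, define $\langle D\rangle$ as a tensor product over its blocks. A disc $D'$ contributes $J[D']$. An edge of colour $t$ contributes the identity on all letters of colour $t$, marked or not. The same reasoning gives
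$$\Pi[T\circ D]=\Pi[T]\langle D\rangle\tag{4.4}$$
for any strip $T$ that can be glued on top of $D$. Here an edge block simply passes on whatever the edge shows in $T$.

For a step, put $\langle K,A\rangle=\langle K\rangle\Pi_A$, where $\Pi_A$ projects onto the words marked exactly at the positions of $A$. Define
$$\mathbf W=\sum_{\text{caps}}\Pi[T],\qquad \mathbf H=\sum_{\text{lenses}}\langle H\rangle,\qquad \mathbf K=\sum_{\text{steps}}\langle K,A\rangle .$$
In a nonzero entry of any of these matrices, the column word is no longer than the row word. So the matrix products below involve only finite sums.

**Lemma 4.3.** *On words of length at most $L$ we have $\Phi=\mathbf W\mathbf P\mathbf W^\top$, where $\mathbf P$ is the symmetric matrix*
$$\mathbf P=\Pi\,\mathbf K^L\,\mathbf HJ\,(\mathbf K^\top)^L\,\Pi .$$

*Proof.* Lemma 4.2, together with (4.3) and (4.4), gives
$$\Phi=\mathbf W\mathbf HJ\mathbf W^\top,\qquad \mathbf W=\mathbf W\mathbf K.$$
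For the second identity, apply part (2) of the lemma with $A$ the set of marked positions of the column word. Reflection shows that $\mathbf HJ$ is symmetric.

Steps with $A=\emptyset$ are paths, so $\mathbf K\Pi=\Pi$. Hence if $u$ is marked and $\mathbf K(u,v)\neq0$, then $v$ is marked too, and $|v|<|u|$. It follows that $\mathbf W(1-\Pi)\mathbf K^L$ vanishes on rows of length at most $L$. On these rows, $\mathbf W=\mathbf W\mathbf K^L=\mathbf W\Pi\mathbf K^L$. ∎

The marks have now been eliminated from the outer factors. The next lemma shows that the discs introduced in the process are small.

**Lemma 4.4.** *Let $D$ be a disc with $F$ faces. If $D$ is a lens, then $\|\langle D\rangle\|\le(2^p|\theta|)^F$. If $(D,A)$ is a step, then $\|\langle D,A\rangle\|\le(2^p|\theta|)^F$.*

*Proof.* For a lens put $A=\emptyset$. Let the top have length $k$ and the bottom length $l$. Then
$$l\le k,\qquad k+l\le pF,\qquad |E|=(pF+k+l)/2.$$

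Fix the marked positions on the top and on the bottom, which can be done in at most $2^{pF}$ ways. Apart from zero rows and columns, the corresponding part of $[D]$ is a submatrix of $\beta^FM^{U,V}$. Here $U$ consists of the top edges and all edges of the faces at the marked top positions. The set $V$ is defined in the same way from the bottom. In particular, $V$ contains every edge of a face that meets $A$.

We claim that $\nu(U,V)\ge k$. This gives $|E|-\nu\le pF/2$, and (3.1) then proves the lemma.

Let $\delta$ be the distance from the left distinguished vertex in $D\setminus A$. For $0\le j<k$, let $\Gamma_j$ be the set of edges of $D$ with exactly one end in $\{\delta\le j\}$. The top contains exactly one edge of $\Gamma_j$, and every face contains an even number. Pair these edges within each face, and follow the pairing from the top edge. The resulting trail ends at another boundary edge, which must be a bottom edge. Stop it at its first edge in $V$.

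This chain avoids $A$. Its first edge is not in $A$, and an edge preceding an edge of $A$ would already belong to $V$. So every edge of the chain joins a vertex with $\delta=j$ to one with $\delta=j+1$. The $k$ chains are therefore disjoint. ∎

### 4.4. Positivity

Let $I$ be the identity on unmarked letters. For a matrix $B$, write $B_{kl}$ for its part with rows of length $k$ and columns of length $l$.

**Lemma 4.5.** *There is $\theta_0>0$, depending only on $p$, such that for $|\theta|\le\theta_0$ and every $L$,*
$$\mathbf P=\sum_{j\ge0}(I+B)^{\otimes j},\qquad\sum_{k,l\ge1}2^{(k+l)/2}\|B_{kl}\|\le1,\tag{4.5}$$
*for a matrix $B$ indexed by nonempty unmarked words.*

*Proof.* Expand the product defining $\mathbf P$. Its terms are indexed by *stacks*, which consist of steps $(K_i,A_i)$, a lens $H$ and steps $(K_i',A_i')$ that glue to a strip
$$Z=K_L\circ\dots\circ K_1\circ H\circ\overline{K_1'}\circ\dots\circ\overline{K_L'} .$$
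A vertex common to the top and bottom of $Z$ lies on all the intermediate cuts. Cutting at these vertices splits the stack into stacks, one for each block of $Z$, and its term is the tensor product of their terms. Conversely, stacks can be concatenated freely.

The stacks for which $Z$ is one edge sum to $I$. Let $B$ be the sum over the stacks for which $Z$ is a disc. This gives the expansion in (4.5).

If the disc $Z$ has $F$ faces, then Lemma 4.4 bounds the norm of its term by $(2^p|\theta|)^F$, and its boundary has length at most $pF$. It remains to show that at most $C^F$ such stacks have a nonzero term, with $C$ independent of $L$. There are at most $C^F$ choices for $Z$ and for the edge sets $A^+=\bigcup A_i$ and $A^-=\bigcup A_i'$. We show that these data determine the stack.

Let $\gamma_0$ be the top of $H$, and let $\gamma_i$ be the top of $K_i$. By Lemma 4.2, $\gamma_0$ is the topmost geodesic of $Z$. Likewise, $\gamma_i$ is the topmost geodesic after deleting $A_i$ from the part of $Z$ on and above $\gamma_{i-1}$.

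The edges of $A_i$ lie strictly below $\gamma_i$. For $i\ge2$ they also lie strictly above $\gamma_{i-2}$. Otherwise one of them would be an edge block of $K_{i-1}$, marked on top and unmarked on the bottom, and the term would vanish. Therefore $A_i=A^+\cap\gamma_{i-1}$. This determines all the $A_i$ and $\gamma_i$ recursively. The lower half of the stack is recovered in the same way.

The sum in (4.5) is thus at most $\sum_{F\ge1}(C|\theta|)^F$, which is at most $1$ for small $\theta$. ∎

The last step is an induction on length, in the spirit of the positivity proofs for deformed Fock spaces [BS94].

**Lemma 4.6.** *A symmetric matrix $\mathbf P$ of the form (4.5) is positive semidefinite.*

*Proof.* For a finitely supported vector $\xi$ indexed by unmarked words, put
$$Q(\xi)=\langle\xi,\mathbf P\xi\rangle,\qquad \xi_u(w)=\xi(uw),\qquad Q_k(\xi)=\sum_{|u|=k}Q(\xi_u).$$
Separating the first tensor factor in (4.5) gives
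$$Q(\xi)=\xi(1)^2+Q_1(\xi)+\sum_{u,v}B(u,v)\langle\xi_u,\mathbf P\xi_v\rangle .$$

We prove $Q(\xi)\ge\frac12Q_1(\xi)\ge0$ by induction on the length of the longest word in the support of $\xi$. Length $0$ is trivial. By the induction hypothesis, $\mathbf P$ is positive semidefinite on the span of the $\xi_u$ with $u$ nonempty, and $Q_{k+1}(\xi)\le2Q_k(\xi)$ for $k\ge1$. By Cauchy–Schwarz, the last sum above has absolute value at most
$$\sum_{k,l}\|B_{kl}\|\sqrt{Q_k(\xi)Q_l(\xi)}\le\sum_{k,l}2^{(k+l)/2-1}\|B_{kl}\|\,Q_1(\xi)\le\tfrac12Q_1(\xi).\qquad∎$$

*Proof of Theorem 4.1.* Lemmas 4.3, 4.5 and 4.6 show that $\Phi$ is positive semidefinite on words of length at most $L$, for every $L$. Apply Proposition 2.1. ∎

### 4.5. Exact moments

Let $\mathcal Y\subset\mathbb R^{[n]^p}$ be the set of tensors $\big(\tau(X_{1,r_1}\cdots X_{p,r_p})\big)_r$ arising from self-adjoint contractions in tracial pairs. It is bounded. It is convex by direct sums, and symmetric by changing the sign of one colour.

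Let $e_{ij}$ be the $p\times p$ matrix units, with indices modulo $p$. Given $r$, take $X_{t,r_t}=e_{t,t+1}+e_{t+1,t}$ and set the other variables to zero. This shows that $\mathcal Y$ contains $1/p$ times each coordinate vector. So the gauge $\|\cdot\|_{\mathcal Y}$ is a norm, and
$$\|y\|_{\mathcal Y}\le p\,n^p\|y\|_\infty.\tag{4.6}$$

**Proposition 4.7.** *Every $\Lambda$-regular $\sigma$ satisfies $\|\sigma\|_{\mathcal Y}\le C\Lambda\,n^{p/4}\log n$.*

*Proof.* We extract the linear term in $\theta$ by Bernstein's inequality, as in Pisier's estimate for the $K$-convexity constant [Pis89]. Write
$$y(\theta)=\big(\phi_\theta(x_{1,r_1}\cdots x_{p,r_p})\big)_r=\sum_Fy_F\,\theta^F.$$
By (4.2), $\|y_F\|_\infty\le\rho^{p+pF}$. A diagram with one face and boundary length $p$ is a single polygon, so $y_1=\Lambda^{-1}n^{-p/4}\sigma$.

Theorem 4.1 gives $\|y(\theta)\|_{\mathcal Y}\le\rho^p$ on $[-\theta_0,\theta_0]$, where we may assume $\theta_0\le\frac12\rho^{-p}$. By (4.6), the terms with $F>k=\lceil p\log_2n\rceil$ have total norm at most $p\rho^p$ on this interval. The remaining polynomial has degree at most $k$ and norm at most $C$ there.

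A real polynomial $q$ of degree at most $k$ satisfies $|q'(0)|\le k\theta_0^{-1}\max_{[-\theta_0,\theta_0]}|q|$. Applying this after each linear functional gives $\|y_1\|_{\mathcal Y}\le Ck$. ∎

**Corollary 4.8.** *With probability $1-o(n^{-p})$, a uniformly random $\sigma$ satisfies $\beta\sigma\in\mathcal Y$ for all $0\le\beta\le c\,n^{-p/4}\log^{-5/2}n$. Moreover,*
$$\omega(\mathcal Y)\ge c\,n^{3p/4}\log^{-5/2}n,\qquad\mathbb E\|g\|_{\mathcal Y}\le C\,n^{p/4}\log^3n .$$

*Proof.* The first claim follows from Propositions 3.3 and 4.7. Take $\sigma=\operatorname{sign}g$, which is independent of the absolute values of the coordinates of $g$. Then $\langle g,\beta\sigma\rangle=\beta\|g\|_1$ gives the bound on $\omega(\mathcal Y)$.

Using (4.6) on the exceptional event, we get $\mathbb E\|\sigma\|_{\mathcal Y}\le Cn^{p/4}\log^{5/2}n$. Now apply (2.1). ∎

## 5. Random trace polynomials and the SDP hierarchy

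We return to the variables $x_1,\dots,x_n$. Let $\mathcal V_p$ be the span of the $\operatorname{tr}(w)$ with $|w|=p$. For $f\in\mathcal V_p$, let $\|f\|$ be the supremum of $|f|$ on the feasible set in II₁ factors, and put
$$\|f\|_d=\inf\{\mu:\mu\pm f\in\mathcal M_d\}.$$
Clearly $\|f\|\le\|f\|_d$.

### 5.1. Certificates

The following is a tracial version of the usual spectral certificate. The odd case follows the Cauchy–Schwarz argument of [HSS15].

**Lemma 5.1.** *If $p\ge2$ and $a=\sum_{|w|=p}g_w\operatorname{tr}(w)$, then $\mathbb E\|a\|_{p-1}\le Cn^{3p/4}\log^{1/4}n$.*

*Proof.* For both choices of $S$,
$$n^q-\sum_{|u|=q}\operatorname{tr}(uu^\star)=\sum_{|u|<q}n^{q-1-|u|}\operatorname{tr}\Big(u\big(n-\textstyle\sum_j x_j^2\big)u^\star\Big)\in\mathcal M_q .$$
Hence every matrix $G$ indexed by the words of length $q$ satisfies
$$\|G\|\,n^q\pm\sum_{u,v}G_{uv}\operatorname{tr}(uv^\star)\in\mathcal M_q.\tag{5.1}$$
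For $p=2q$ this gives $\mathbb E\|a\|_q\le2n^{3q/2}$.

For $p=2q+1$, write $a=\sum_k\operatorname{tr}(x_kf_k)$ with $f_k=\sum_{|u|=|v|=q}(G_k)_{uv}\,uv$, where the $G_k$ are independent standard Gaussian matrices. Put
$$R=\sum_k\big(G_k\otimes G_k-\mathbb E\,G_k\otimes G_k\big).$$
Since $\operatorname{tr}((u'v')^\star uv)=\operatorname{tr}\big((u'^\star u)(v'v^\star)^\star\big)$, two applications of (5.1), one to the mean and one to $R$, give
$$(n+\|R\|)\,n^{2q}-\sum_k\operatorname{tr}(f_k^\star f_k)\in\mathcal M_{2q}.$$
Add the traces of the hermitian squares of $\alpha x_k\pm f_k$, use $n-\sum_k\operatorname{tr}(x_k^2)\in\mathcal M_1$, and optimize $\alpha>0$. This yields
$$\|a\|_{2q}^2\le n^{2q+1}(n+\|R\|).$$

Let $G_k'$ be independent copies of the $G_k$. Jensen's inequality, followed by the rotation $(G,G')\mapsto(G\pm G')/\sqrt2$, gives $\mathbb E\|R\|\le2\,\mathbb E\|\sum_kG_k\otimes G_k'\|$. Conditionally on the $G_k$, the variance in (2.2) is at most $n^q\sum_k\|G_k\|^2$. Thus $\mathbb E\|R\|\le Cn^{q+1/2}\sqrt{\log n}$, and the claim follows. ∎

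### 5.2. The optimum

**Theorem 5.2.** *Let $a$ be as in (1.1), and let $e=\frac p2+\frac14\max(p_1,2)$. For either choice of $S$, with probability tending to $1$,*
$$c\,n^e\log^{-5/2}n\le-a^{\mathrm{II}_1}_{\min}\le C\,n^e\log^{1/4}n .$$

*Proof.* For a feasible tuple, let $m_q=(\tau(w(\underline X)))_{|w|=q}$. Then
$$|m_q|^2\le\sum_{|w|=q}\tau\big(w(\underline X)\,w(\underline X)^*\big)\le n^q.$$
Let $\mathcal B_q$ be the set of all the $m_q$, and let $\mathcal B$ be the set of all the tensors $m=m_{p_1}\otimes\dots\otimes m_{p_h}$. Then $-a_{\min}^{\mathrm{II}_1}$ has mean $\omega(\mathcal B)$, and it is an $n^{p/2}$-Lipschitz function of the coefficients. Since $e\ge(p+1)/2$, Gaussian concentration reduces the theorem to the same bounds for $\omega(\mathcal B)$.

*Upper bound.* For two feasible tuples,
$$|m-m'|^2\le h\sum_jn^{p-p_j}|m_{p_j}-m'_{p_j}|^2.$$
The Sudakov–Fernique inequality gives
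$$\omega(\mathcal B)\le\sqrt h\sum_jn^{(p-p_j)/2}\,\omega(\mathcal B_{p_j}).$$
Now use $\omega(\mathcal B_1)\le n$, and Lemma 5.1 for the traces of length at least $2$.

*Lower bound.* Suppose that $p_1\ge3$. Choose $p_1+1$ disjoint groups of $n'=\lfloor n/(p_1+1)\rfloor$ variables. Use the first $p_1$ groups as the colours of Section 4.5. Set the variables of the last group equal to $1$, and any remaining variables equal to $0$.

Project $\mathcal B$ onto the coordinates in which $w_1$ runs through the colours in order, while $w_2,\dots,w_h$ use only the last group. The projection contains $\mathcal Y\otimes\mathbf 1$. Here $\mathcal Y$ is formed with $(p_1,n')$ in place of $(p,n)$, and $\mathbf 1$ is the all-ones vector with $n'^{\,p-p_1}$ entries. Corollary 4.8 gives
$$\omega(\mathcal B)\ge n'^{\,(p-p_1)/2}\,\omega(\mathcal Y)\ge c\,n^{p/2+p_1/4}\log^{-5/2}n .$$

If $p_1\le2$, use two groups of $\lfloor n/2\rfloor$ variables. Give the first group arbitrary scalar values $\pm1$, and set the second equal to $1$. Project onto the coordinates in which the first letter of $w_1$ belongs to the first group and all other letters belong to the second. This gives $\omega(\mathcal B)\ge c\,n\cdot n^{(p-1)/2}$. ∎

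**Corollary 5.3.** *Let $p\ge3$. With probability tending to $1$, a uniformly random $\sigma$ satisfies $\beta\sigma\notin\mathcal Y$ for all $\beta\ge n^{-p/4}\log n$.*

*Proof.* If $\beta\sigma\in\mathcal Y$, then $\beta n^p\le\sup_{y\in\mathcal Y}\langle\sigma,y\rangle$. The set $\mathcal Y$ is a coordinate projection of $\mathcal B_p$ for the cube in $pn$ variables. By (2.1) and Lemma 5.1, the supremum has mean at most $Cn^{3p/4}\log^{1/4}n$. Apply Markov's inequality. ∎

### 5.3. Accuracy of a fixed level

**Theorem 5.4.** *Let $p\ge3$, and let $S$ be either constraint set.*

1. *For $a=\sum_{|w|=p}g_w\operatorname{tr}(w)$, with probability tending to $1$,*
$$1\le a_{\min,p-1}\big/a_{\min}^{\mathrm{II}_1}\le C\log^3n.$$
2. *Let $\mathcal P=\{f\in\mathcal V_p:\|f\|\le1\}$ and $\mathcal P'=\{f\in\mathcal V_p:\|f\|_{p-1}\le1\}$. Then*
$$1\le\big(\operatorname{vol}\mathcal P/\operatorname{vol}\mathcal P'\big)^{1/\dim\mathcal V_p}\le C\log^4n .$$

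*Proof.* (1) By Lemma 5.1 and Markov's inequality, with probability tending to $1$,
$$-a_{\min,p-1}\le\|a\|_{p-1}\le n^{3p/4}\log^{1/2}n.$$
Combine this with Theorem 5.2.

(2) Identify $\mathcal V_p$ with the space of tensors in $\mathbb R^{[n]^p}$ that are invariant under rotation and reversal. Its dimension is at least $n^p/(2p)$, and $a$ is a standard Gaussian vector in it. Write $\operatorname{vrad}$ for the radius of a Euclidean ball of the same volume.

Let $y\in\mathcal Y$ come from contractions $X_{t,i}$. Define self-adjoint contractions
$$Y_i^{\pm}=\frac12\sum_{t=1}^p\epsilon_t\,(e_{t,t+1}+e_{t+1,t})\otimes X_{t,i},$$
where $\epsilon_1=\pm1$ and all other $\epsilon_t$ equal $1$. A moment of degree $p$ in $\underline Y^\pm$ is a sum over closed walks of length $p$ on a $p$-cycle. The walks that use the first edge an odd number of times are exactly the $2p$ walks that go once around. For $f\in\mathcal V_p$ we therefore have
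$$f(\underline Y^+)-f(\underline Y^-)=2^{2-p}\langle f,y\rangle.$$
It follows that $|\langle f,y\rangle|\le2^{p-1}\|f\|\,\|y\|_{\mathcal Y}$ for all $y$. Corollary 4.8 now gives $\omega(\mathcal P)\le Cn^{p/4}\log^3n$.

Urysohn's inequality [Pis89] gives the first of the following bounds. Integration in polar coordinates and Jensen's inequality give the second:
$$\operatorname{vrad}\mathcal P\le\frac{\omega(\mathcal P)}{\mathbb E|a|},\qquad \operatorname{vrad}\mathcal P'\ge\frac{\mathbb E|a|}{\mathbb E\|a\|_{p-1}}.$$
Here $|a|$ is the Euclidean norm, so $(\mathbb E|a|)^2\ge c\,n^p$. By Lemma 5.1, the ratio of the volume radii is at most $C\log^{13/4}n$. It is at least $1$ because $\mathcal P'\subseteq\mathcal P$. ∎

**Remark 5.5.** Products of traces behave differently. Erasing the trace symbols and letting the variables commute maps $\mathcal M_d$ into the commutative truncated quadratic module. It maps (1.1) to the same Gaussian form for every pattern of traces. So the tracial bound is never better than the commutative one at the same level.

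For the ball, [HKP+17, Theorem 1.4] states that the commutative bound has expected size at least $n^{3p/4-o(1)}$ at every fixed level. The proof is only sketched there; [PR20] gives a full proof in which the norm constraint holds approximately. Granting that statement, Theorem 5.2 shows that for $h\ge2$ and $p\ge3$ every fixed level is off by at least $n^{(p-\max(p_1,2))/4-o(1)}$ in expectation. No result above depends on this remark.

**Remark 5.6.** Small matrices do not reach the optimum. Give $k\times k$ tuples the Euclidean norm $|\underline X|^2=\sum_j\operatorname{tr}X_j^2$. Replacing one letter at a time and using Cauchy–Schwarz shows that $\underline X\mapsto m$ is $pn^{(p-1)/2}$-Lipschitz on the ball. By the Sudakov–Fernique inequality, the minimum of (1.1) over $k\times k$ matrices has mean at least $-pk\,n^{(p+1)/2}$. For $p_1\ge3$, coming within a constant factor of the optimum therefore requires $k\ge n^{(p_1-2)/4-o(1)}$.

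## 6. Conclusion and perspectives

The typical optimum of a pure trace polynomial is governed by its longest trace. For a single trace, all levels of the hierarchy beyond $p-1$ together improve the bound by at most a polylogarithmic factor. The reason is that a random tensor which passes the spectral test with a polylogarithmic margin is already a tensor of tracial moments.

Two questions remain open. The first is whether the logarithms can be removed. Ours come from counting all matchings in Lemma 3.2, from Bernstein's inequality, and from (2.1) and (2.2).

The second is whether matrices of unrestricted size attain the exponent in Theorem A. The construction in Section 4 provides no matrix models. If matrices fall short for some pattern of traces, then random trace polynomials witness the failure of Connes' embedding conjecture.
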